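\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exemp}[thm]{Example}
\newtheorem*{Definition}{Definition}

\title{When is one bandit arm better than another?\\ Exact risk-volatility tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We call one arm better than another if substituting it never lowers the value of a bandit problem in a given class. We determine this order for all Gaussian arms, Markovian or not. The criterion is the variance of the forecast of a weighted sum of future rewards, which is the risk of that sum minus the volatility still to come. The class of problems only selects the weights. They are non-negative and decreasing under exponential discounting, non-negative for two arms under general discounting, and of arbitrary sign for three arms or more. For non-Gaussian diffusions we show that risk raises the value of a two-armed bandit and that volatility of the rank lowers it. Of two diffusions with the same marginal laws, one is better if and only if it is less volatile. For the super-diffusive arms of Hongler and Rivier, with volatility $\sigma$ and spread $\Gamma$, the exact two-armed criterion is that both $\sigma$ and $\sigma\Gamma$ be larger.
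\end{abstract}

\noindent {\bf MSC2020 classification code:} 60G40, 93E20, 60E15, 60G15, 60J60.

\section{The problem, its motivation and the results}

\subsection{Introduction}

Suppose you divide your time between several projects, and you are offered the chance to exchange one of them for another with the same expected rewards. The new rewards are more widely spread, but they also fluctuate faster. Should you accept? A wide spread is attractive, since a project that turns out badly can be set aside. Fast fluctuations make it harder to tell whether it has turned out badly. This paper finds the rate at which one effect compensates for the other. The answer depends on whether the project has one competitor or several.

The natural setting is the multi-armed bandit. Under exponential discounting it is solved by Gittins' indices, which Karatzas \cite{K} computed for diffusions. Under other discount functions, and in particular with a finite horizon, the index theorem fails \cite{BF}. Arms must then be compared without knowing an optimal policy.

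Hongler and Rivier \cite{HR} asked how volatility, meaning the diffusion coefficient, competes in a bandit with risk, meaning the spread of the marginal laws in the sense of Rothschild and Stiglitz \cite{RS}. They computed the index of the dynamic mean-preserving spread (DMPS) of \cite{ARH}, compared it with the index of a Brownian motion at the same position, and obtained a phase diagram. We take up their question for whole classes of arms and for general discounting.

Earlier comparisons of arms give sufficient conditions, mostly along one parameter. A Bayesian arm gains value when less is known about it \cite{GW,Yao,Yu}, and Piray \cite{P} proves such statements for the index of a noisily observed Gaussian random walk. In these models the expected reward is a martingale, so risk and volatility cannot be varied separately. The same is true of the principle that volatility raises the value of a convex option \cite{EJS,Ho}. With the marginal laws held fixed, M\"uller and R\"uschendorf \cite{MR} find the extreme values of a stopping problem. Dependence orders have been used to compare stationary Markov processes \cite{BR,HP} and signals in one-period decision problems \cite{AL}, and sequences of experiments are compared in \cite{RV}. We know of no earlier necessary and sufficient condition for the classes of arms treated here.

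\subsection{Model}

An arm is a reward process $(X_u)_{u\geq0}$ together with a filtration $(\F^X_u)$. The parameter $u$ is the \emph{age} of the arm, which advances only while the arm is engaged. We write $V_a(R^1,\dots,R^N)$ for the value of the bandit with independent arms $R^1,\dots,R^N$ and non-increasing discount function $a$. Two arms $X$ and $Y$ are compared through the inequality
\begin{equation}\label{ORDER}
V_a(X+Z,R^2,\dots,R^N)\geq V_a(Y+Z,R^2,\dots,R^N).
\end{equation}
The \emph{background} $Z$ is an independent arm that ages with $X$ or $Y$. It is the part of the project that the exchange leaves untouched, such as a trend, a cost or a breakdown. Fix a rate $\alpha>0$. We write
\begin{itemize}
\item $X\succeq_G Y$ (for Gittins) if Eq.\eqref{ORDER} holds for $a(t)=\ee^{-\alpha t}$, all $N\geq2$ and all $Z,R^2,\dots,R^N$;
\item $X\succeq_N Y$, for a given $N\geq2$, if it holds for all $a$ and all $Z,R^2,\dots,R^N$.
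\end{itemize}
By Corollary \ref{COR:STOP} below, $X\succeq_2Y$ implies $X\succeq_GY$, which in turn orders the Gittins' indices. We write $\xi\geq_{cx}\xi'$ if $\E\phi(\xi)\geq\E\phi(\xi')$ for all convex $\phi$, that is, if $\xi$ is riskier in the sense of \cite{RS}. The order $\geq_{icx}$ uses non-decreasing convex $\phi$ only.

A \emph{weight} at age $s$ is a bounded Borel function $w$ with compact support in $[s,\infty)$. Its forecast and its \emph{predictable risk} are
\[
f^X_s(w)=\E\Big[\int_s^\infty w(u)X_u\,\dd u\,\Big|\,\F^X_s\Big],\qquad \Sigma^X_s(w)=\Var f^X_s(w).
\]
When $X_u=\int_0^uK(u,v)\,\dd W_v$ and the Wiener process $W$ is observed,
\[
\Sigma^X_s(w)=\underbrace{\Var\int_s^\infty w(u)X_u\,\dd u}_{\text{risk}}\;-\;\underbrace{\int_s^\infty\Big(\int_v^\infty w(u)K(u,v)\,\dd u\Big)^2\dd v}_{\text{volatility still to come}} .
\]
Three classes of weights will appear:
\begin{equation}\label{CONES}
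\begin{array}{ll}
\mathcal W^G_s: & w\geq0,\text{ with }\ee^{\alpha u}w(u)\text{ non-increasing on }[s,\infty);\\[2pt]
\mathcal W^2_s: & w\geq0;\\[2pt]
\mathcal W^N_s,\ N\geq3: & \text{all weights.}
\end{array}
\end{equation}
Finally, the DMPS with volatility $\sigma>0$ and spread $\Gamma\geq0$ is the solution $X^{\sigma,\Gamma}$ of
\begin{equation}\label{DMPS}
\dd X_t=\sigma\sqrt{2\Gamma}\,\tanh\big(\sqrt{2\Gamma}\,X_t/\sigma\big)\dd t+\sigma\,\dd W_t,\qquad X_0=0 .
\end{equation}
It is centered and has variance $\sigma^2(t+2\Gamma t^2)$.

\subsection{Results}

\begin{itemize}
\item[a)] {\bf Complete comparison of Gaussian arms} (Theorem \ref{THM:GAUSS}). For each of the orders above, $X$ is better than $Y$ if and only if $\Sigma^X_s\geq\Sigma^Y_s$ on the corresponding class in Eq.\eqref{CONES}, at every age $s$. There are thus exactly three orders. For linear diffusions with variances $v$ and volatilities $\sigma$, the two-armed criterion is an explicit tradeoff:
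\begin{equation}\label{TRADEOFF}
X\succeq_2Y\iff \log\frac{v_X(t)}{v_Y(t)}\geq\int_s^t\Big(\frac{\sigma_X^2}{v_X}-\frac{\sigma_Y^2}{v_Y}\Big)\dd u\quad\text{for all }0<s\leq t .
\end{equation}

\item[b)] {\bf At equal risk, volatility is harmful} (Theorem \ref{THM:DIFF}). A diffusion arm that is riskier at every age, and whose rank within its own marginal law is less volatile, is better for $\succeq_2$. If two diffusions have the same marginal laws, then
\[
X\succeq_2Y\iff X\succeq_GY\iff\sigma_X\leq\sigma_Y .
\]
The preference then holds for every increasing reward function, whether convex, concave or neither.

\item[c)] {\bf The exact tradeoff for the DMPS} (Theorem \ref{THM:DMPS}). We have
\[
X^{\sigma,\Gamma}\succeq_2X^{\sigma',\Gamma'}\iff\sigma\geq\sigma'\ \text{ and }\ \sigma\Gamma\geq\sigma'\Gamma' .
\]
With three arms or more, two DMPS with different spreads are never comparable.
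\end{itemize}

Section \ref{SEC2} sets up the bandit problem and collects the classical tools. Sections \ref{SEC3}, \ref{SEC4} and \ref{SEC5} prove a), b) and c) in turn.

\section{Bandits with a general discount function}\label{SEC2}

We use the formulation of Mandelbaum \cite{M2}.

\begin{Definition}[Multi-armed bandit problem] The problem has four ingredients.
\begin{itemize}
\item[1.] A \emph{discount function} $a:[0,\infty)\to[0,\infty)$, non-increasing with limit $a(\infty)=0$.
\item[2.] \emph{Arms} $R^1,\dots,R^N$, progressively measurable for independent, complete, right-continuous filtrations $\F^1,\dots,\F^N$, with
$\|R^i\|_a:=\E\int_0^\infty a(u)|R^i_u|\,\dd u<\infty$. We put $\F_\bs=\F^1_{s_1}\vee\dots\vee\F^N_{s_N}$. By independence, this family is right-continuous.
\item[3.] \emph{Allocation policies}, that is, non-decreasing processes $T=(T^1,\dots,T^N)$ with $T(0)=0$, $\sum_iT^i(t)=t$ and $\{T(t)\leq\bs\}\in\F_\bs$ for all $t,\bs$.
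\item[4.] The \emph{value}. With $t^i(u)=\inf\{t:T^i(t)>u\}$ and $\gamma^i(u)=a(t^i(u))$,
\[
V_a=\sup_T\sum_i\E\int_0^\infty a(t)R^i_{T^i(t)}\,\dd T^i(t)=\sup_T\sum_i\E\int_0^\infty\gamma^i(u)R^i_u\,\dd u .
\]
\end{itemize}
\end{Definition}

All arms satisfy $\E\int_0^H|R_u|\,\dd u<\infty$ for every $H$. Eq.\eqref{ORDER} is required only when all the norms are finite, and writing $X\succeq_GY$ presupposes that $X$ and $Y$ have finite norm for $a(t)=\ee^{-\alpha t}$. Since $t^i(u)-u$ is non-negative and non-decreasing, $\gamma^i$ is non-increasing and $\gamma^i\leq a$. In particular $V_a$ is $1$-Lipschitz in each arm for $\|\cdot\|_a$.

\subsection{Sampling and exponential discounting}

In the \emph{sampled problem} of mesh $\delta$, arms are engaged for blocks of length $\delta$. At stage $l$ the numbers of blocks already played form a \emph{count} $\bk$ with $|\bk|=l$. The next arm $i$ is chosen on the basis of $\F_{\delta\bk}$ and pays $a_lr^i_{k_i}$, where
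\[
a_l=a((l+1)\delta),\qquad r^i_k=\E\Big[\int_{k\delta}^{(k+1)\delta}R^i_u\,\dd u\,\Big|\,\F^i_{k\delta}\Big].
\]

\begin{lem}\label{LEM:SAMPLE}
The sampled value $V^\delta_a$ tends to $V_a$ as $\delta\to0$. This remains true if the first block is required to go to arm 1.
\end{lem}

\begin{proof}
Given $T$, define a sampled policy, started at $\bk=0$ or at $\bk=e_1$, by engaging the first arm $i$ that minimizes $t^i(k_i\delta)$. For every $\epsilon>0$, this choice depends only on the part of the path of $T$ lying below $\delta\bk+(\epsilon,\dots,\epsilon)$. It is therefore $\F_{\delta\bk}$-measurable. At time $t^i(k_i\delta)$ each $T^j$ lies in $[(k_j-1)\delta,k_j\delta]$, so
\[
t^i(k_i\delta)\leq(l+1)\delta\leq t^i(k_i\delta)+(N+1)\delta .
\]
The discount $\tilde\gamma^i(u)$ that the sampled policy applies at an age $u\geq\delta$ thus lies between $\gamma^i(u+(N+1)\delta)$ and $\gamma^i(u-\delta)$. Hence $\int|\gamma^i-\tilde\gamma^i|\,\dd u\leq(N+3)\delta a(0)$. Also $|\gamma^i-\tilde\gamma^i|\leq a$. For every $c>0$ the two payoffs differ by at most
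\[
\sum_i\Big(c(N+3)\delta a(0)+\big\|R^i1_{\{|R^i|>c\}}\big\|_a\Big),
\]
uniformly in $T$. Every sampled policy arises in this way, from the policy $T$ that plays its blocks one after another.
\end{proof}

The next statement is the product formula that accompanies the index theorem. It is due to Whittle \cite{W}; see \cite{M1,EK} for general adapted rewards.

\begin{thm}[Whittle]\label{THM:WHITTLE}
Consider independent arms in discrete time, with bounded rewards and discounts $\beta^l$, $0<\beta<1$. Each arm has a distribution function $\Phi^i$ with bounded support, depending only on that arm and on $\beta$, such that the value is $(1-\beta)^{-1}\int m\,\dd(\Phi^1\cdots\Phi^N)(m)$. For the constant arm $m$, it is the unit step at $m$.
\end{thm}

Put $S(R)=\sup_\tau\E\int_0^\tau\ee^{-\alpha u}R_u\,\dd u$, the supremum being over stopping times. The initial Gittins' index of $R$, expressed as a reward rate, is $\inf\{m:S(R-m)=0\}$.

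\begin{cor}\label{COR:STOP}
$X\succeq_GY$ if and only if $S(X+Z)\geq S(Y+Z)$ for every background $Z$. In particular, $X\succeq_2Y$ implies $X\succeq_GY$.
\end{cor}

\begin{proof}
Let $a(t)=\ee^{-\alpha t}$. Against a constant arm $m$, the process $\ee^{\alpha u}\gamma^1(u)$ is adapted, right-continuous and non-increasing, with values in $[0,1]$. It is a mixture of indicators $1_{\{u<\tau\}}$, so $V_a(R,m)=m/\alpha+S(R-m)$. It remains to check that
\[
V_a(R,R^2,\dots,R^N)-V_a(R',R^2,\dots,R^N)\geq\inf_m\big[V_a(R,m)-V_a(R',m)\big].
\]
For arms bounded by $c$ and sampled values, this holds with $|m|\leq c$: by Theorem \ref{THM:WHITTLE}, the left side is an average of the bracket. The inequality survives as $\delta\to0$, since the error in Lemma \ref{LEM:SAMPLE} is uniform in $|m|\leq c$. It extends to unbounded arms by the Lipschitz property.
\end{proof}

\subsection{Dynamic programming}\label{SEC:DP}

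To prove Eq.\eqref{ORDER} we may make three reductions. First, $a$ has compact support, since cutting it at $H$ changes any payoff by at most $\sum_i\E\int a(u\vee H)|R^i_u|\,\dd u$. Second, the problem is sampled, with $L$ stages and $a_0\geq\dots\geq a_L=0$. Third, the sampled filtrations of $Z,R^2,\dots,R^N$ are finite. Indeed, a sampled policy is described by finitely many events, each of which is approximated by finite unions of product events. The value is therefore the increasing limit of the values over finite subfiltrations, with the rewards replaced by their conditional expectations.

We call a joint realization of $Z,R^2,\dots,R^N$ a \emph{scenario}. We write $\E_\bk$ for the average over scenarios given what is known about them at count $\bk$.

In all our applications the sampled arm 1 pays $\rho_n(x)+z_n$ at count $k_1=n$. Here $z_n$ comes from the background, and $x$ is a Markov state with transition kernels $P_n$, independent of the scenario. With $n=k_1$ and $l=|\bk|<L$, define
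\begin{equation}\label{DP}
\left\{
\begin{array}{l}
Q^1_\bk=a_l(\rho_n+z_n)+P_n\E_\bk V_{\bk+e_1},\\[4pt]
Q^i_\bk=a_lr^i_{k_i}+\E_\bk V_{\bk+e_i}\qquad(i\geq2),\\[4pt]
V_\bk=\varepsilon\log\sum_i\exp(Q^i_\bk/\varepsilon),
\end{array}
\right.
\end{equation}
and $V_\bk=0$ for $l\geq L$. These are functions of $x$ and of the scenario. For $\varepsilon=0$ we read $V_\bk=\max_iQ^i_\bk$, which is Bellman's equation. Taking $\varepsilon>0$ changes the value by at most $L\varepsilon\log N$. In that case we put $\pi_i=\exp((Q^i_\bk-V_\bk)/\varepsilon)$, so that $\sum_i\pi_i=1$.

For $\varepsilon=0$ the following argument goes back to Berry \cite{B}; see also \cite{Yu}.

\begin{lem}\label{LEM:BERRY}
Let $N=2$ and $\varepsilon\geq0$. Suppose that the state space is partially ordered, that each $\rho_n$ is non-decreasing, and that each $P_n$ preserves non-decreasing functions. Then $\Delta_\bk=Q^1_\bk-Q^2_\bk$ is non-decreasing in $x$ in every scenario.
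\end{lem}

\begin{proof}
Let $\psi(y)=\varepsilon\log(1+\ee^{y/\varepsilon})$, or $\psi(y)=y^+$ if $\varepsilon=0$. Then $V=Q^2+\psi(\Delta)=Q^1+\psi(-\Delta)$. Insert the first expression for $V_{\bk+e_1}$ and the second for $V_{\bk+e_2}$. The terms in $V_{\bk+e_1+e_2}$ cancel, leaving
\[
\Delta_\bk=(a_l-a_{l+1})(\rho_n+z_n-r^2_{k_2})+P_n\E_\bk\psi(\Delta_{\bk+e_1})-\E_\bk\psi(-\Delta_{\bk+e_2}).
\]
For $l=L-1$ the last two terms are absent. Backward induction on $l$ concludes.
\end{proof}

\section{Comparison of Gaussian arms}\label{SEC3}

A \emph{Gaussian arm} is a centered, mean-square continuous Gaussian process. Its filtration is generated by the process itself and possibly by further signals, jointly Gaussian with it. This covers filtered state-space models of any dimension and processes with long memory. A common mean can be placed in the background. Here is the main theorem.

\begin{thm}[Gaussian arms]\label{THM:GAUSS}
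Let $X$ and $Y$ be Gaussian arms and let $\bullet\in\{G,2,3,\dots\}$. Then
\[
X\succeq_\bullet Y\iff\Sigma^X_s(w)\geq\Sigma^Y_s(w)\quad\text{for all }s\geq0\text{ and all }w\in\mathcal W^\bullet_s .
\]
For $\bullet=N$, these conditions already follow from Eq.\eqref{ORDER} for the undiscounted finite-horizon problems $a=1_{[0,H]}$.
\end{thm}

We need two lemmas, one for each direction. The first is an interpolation identity. The smoothed maximum is borrowed from Chatterjee's proof \cite{C} of the Sudakov--Fernique inequality (see \cite{V} for the version with arbitrary means). Differentiating a nested Gaussian recursion in its covariances is familiar from Guerra's work on spin glasses \cite{G}.

In the sampled problem, take as the state at count $n$ the vector $x\in\R^L$ of forecasts
\begin{equation}\label{STATE}
x_k=\E\Big[\int_{k\delta}^{(k+1)\delta}X_u\,\dd u\,\Big|\,\F^X_{n\delta}\Big],\qquad0\leq k<L,
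\end{equation}
so that $\rho_n(x)=x_n$. Let $C^X_n$ be its covariance matrix, and $C^X_{-1}=0$. The increments of the state are Gaussian and independent of the past. For $\lambda\in[0,1]$ put
\[
C_n=\lambda C^X_n+(1-\lambda)C^Y_n,\qquad D_n=C^X_n-C^Y_n .
\]
The matrix $C_{n+1}-C_n$ is positive semidefinite. Let $P_n$ be convolution with the centered Gaussian law having this covariance, and solve Eq.\eqref{DP} with $\varepsilon>0$. Let $\mathcal V(\lambda)$ be the average of $P_{-1}V_0(0)$ over scenarios. Then $\mathcal V(1)$ and $\mathcal V(0)$ are the smoothed values for $X$ and for $Y$.

\begin{lem}\label{LEM:INTERP}
Suppose that $\langle D_ng,g\rangle\geq0$ for every vector $g=\nabla_x(Q^i_\bk-Q^j_\bk)$ with $k_1=n$, whatever $i$, $j$, $x$, $\lambda$ and the scenario. Then $\mathcal V(1)\geq\mathcal V(0)$.
\end{lem}

\begin{proof}
By backward induction, $V_\bk$ is smooth in $x$ and continuously differentiable in $\lambda$. Its $x$-derivatives of positive order are bounded, and so are $\partial_\lambda V_\bk$ and all its $x$-derivatives. Introduce the operators
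\[
\mathcal A_n=\partial_\lambda+\tfrac12\sum_{k,k'}D_n(k,k')\,\partial_{x_k}\partial_{x_{k'}} .
\]
The covariance of $P_n$ has $\lambda$-derivative $D_{n+1}-D_n$, so the heat equation gives $\mathcal A_nP_n=P_n\mathcal A_{n+1}$. Since $\rho_n$ is linear,
\[
\mathcal A_nQ^1_\bk=P_n\E_\bk\mathcal A_{n+1}V_{\bk+e_1},\qquad\mathcal A_nQ^i_\bk=\E_\bk\mathcal A_nV_{\bk+e_i}\quad(i\geq2).
\]
By the chain rule,
\[
\mathcal A_nV_\bk=\sum_i\pi_i\,\mathcal A_nQ^i_\bk+\frac1{2\varepsilon}\sum_{i<j}\pi_i\pi_j\big\langle D_n\nabla(Q^i_\bk-Q^j_\bk),\nabla(Q^i_\bk-Q^j_\bk)\big\rangle .
\]
Backward induction now gives $\mathcal A_{k_1}V_\bk\geq0$ for all $\bk$. Finally $\mathcal A_{-1}=\partial_\lambda$, so $\mathcal V'(\lambda)$ is the average of $P_{-1}\mathcal A_0V_0(0)\geq0$.
\end{proof}

The second lemma does not assume that the arms are Gaussian.

\begin{lem}\label{LEM:NEC}
Let $X$ and $Y$ be any arms with $\E X_u=\E Y_u$ for all $u$. If $X\succeq_\bullet Y$, then
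\[
f^X_s(w)\geq_{cx}f^Y_s(w)\qquad\text{for all }s\geq0,\ w\in\mathcal W^\bullet_s .
\]
For $\bullet=N$, only the discount functions $1_{[0,H]}$ are needed.
\end{lem}

\begin{proof}
Moving a deterministic function from the background into $X$ and $Y$ shifts both forecasts by any desired constant. It is thus enough to prove $\E f^X_s(w)^+\geq\E f^Y_s(w)^+$. By homogeneity and continuity, we need only treat weights whose positive multiples are dense in $\mathcal W^\bullet_s$. We construct problems that force a single binary decision at age $s$.

\emph{Step 1: construction.} The background and the other arms are driven by a scenario taking finitely many values. Up to a constant they pay $Kg$ in total, where $K$ is large and $g$ is a continuous function of the final ages. The function $g$ is a sum of one Lipschitz term for each arm, and these terms define the cumulative rewards. Let $U$ be the final age of arm 1. Put $B(u)=(d-|u|)^+$, with $d>0$ small.

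\emph{Case $\bullet=G$.} Let $w(u)=\ee^{-\alpha u}\PP(\zeta>u)$ on $[s,\infty)$, where $\zeta\geq s+4d$ takes finitely many values. Use the stopping problem $S(X+Z)$ of Corollary \ref{COR:STOP}, with stopping time $U$. The background reveals $\zeta$ at age $\zeta-d$, and its discounted cumulative reward is given by
\[
g=B(U-s)+B(U-\zeta).
\]
Put $U_0=s$ and $U_1=\zeta$.

\emph{Case $\bullet=2$.} Let $w$ be a strictly positive step function on $[s,H)$, zero elsewhere. Separating the upward from the downward jumps of $\log w$, we write a multiple of $w$ as $\PP(\eta\leq u)\PP(\zeta>u)$. Here $\eta$ and $\zeta$ are independent, with disjoint finite supports in $[s,H]$, and both $\PP(\eta=s)$ and $\PP(\zeta=H)$ are positive. Choose $d$ so that the supports are at distance at least $4d$, and take $a=1_{[0,H]}$. The background reveals $\zeta$ at age $\zeta-d$, and arm 2 reveals $\eta$ at age $H-\eta-d$. Let
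\[
g=B(U-\zeta)-(U-\zeta)^++B\big(H-\eta-T^2(H)\big).
\]
The last term equals $B(U-\eta)$. So $g$ is maximal exactly at $U_0=\eta\wedge\zeta$ and at $U_1=\zeta$. From age $s$ the gambler reaches $U_1$ by playing arm 1 up to $\zeta$ and then arm 2. She reaches $U_0$ by playing arm 2 up to $H-\eta$, then arm 1 up to $\eta\wedge\zeta$, then arm 2 again.

\emph{Case $\bullet=N\geq3$.} Let $w$ be a step function vanishing outside $[s,s')$. A small multiple of $w$ equals $\PP(\eta_2>u)-\PP(\eta_3>u)$, where $\eta_2,\eta_3\in[s,s']$ are independent and finitely valued, with $\PP(\eta_j=s)>0$. Take $a=1_{[0,H]}$ with $H=2s'+4d$. For $j=2,3$, arm $j$ reveals $\eta_j$ at age $2d$. Let
\[
g=-(U-s')^+-\sum_{j=2,3}\operatorname{dist}\big(T^j(H),\{0,H-\eta_j\}\big)-\sum_{j>3}T^j(H).
\]
This is maximal exactly when, for $j=2$ or $j=3$, arm $j$ receives $H-\eta_j$ and arm 1 receives the rest. Put $U_1=\eta_2$ and $U_0=\eta_3$.

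In all three cases the maximum of $g$ does not depend on the scenario. The gambler can play arm 1 up to age $s$ and then reach whichever maximum point she wishes. The arm $X$ contributes $I(U)$, where $I(u)=\int_0^ua(v)X_v\,\dd v$. The average of $I(U_1)-I(U_0)$ over scenarios is $\int w(u)X_u\,\dd u$.

\emph{Step 2: the decision cannot be postponed.} Fix $0<\epsilon<d$ and a $1/K$-optimal policy. Since $\E|I(U)|\leq\|X\|_a$, the expected shortfall of $g$ from its maximum is $O(1/K)$. The scenarios are finitely many and independent of $X$. Hence there is an event $\Omega_K\in\F^X_\infty$, with $\PP(\Omega_K)\to1$, on which the final ages are within $\epsilon$ of a maximum point in every scenario. We claim that there is an event $A\in\F^X_{s+\epsilon}$ such that, in every scenario,
\begin{equation}\label{FORCED}
|U-U_1|\leq\epsilon\ \text{ on }\Omega_K\cap A,\qquad|U-U_0|\leq\epsilon\ \text{ on }\Omega_K\setminus A .
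\end{equation}

For $\bullet=G$, take $A=\{U>s+\epsilon\}$; nothing about $\zeta$ is known at age $s+\epsilon$. In the other two cases we use the following consequence of $\{T(t)\leq\bs\}\in\F_\bs$. If two scenarios cannot be told apart at the ages $\bs$, then almost surely their two paths $T$ coincide as long as one of them stays below $\bs$.

For $\bullet=2$, let $T_*$ and $U_*$ refer to the scenario $(\eta,\zeta)=(s,H)$, and take $A=\{U_*>s+\epsilon\}$. On $\Omega_K\cap A$ we have $U_*\geq H-\epsilon$, so $T^2_*\leq\epsilon$ on $[0,H]$. In any scenario the path then follows $T_*$ until arm 1 has age $\zeta-2d$. Thus $U\geq\zeta-2d$, which forces $|U-\zeta|\leq\epsilon$. On $\Omega_K\setminus A$ we have $T^1_*\leq s+\epsilon$ on $[0,H]$, and the path follows $T_*$ until arm 2 has age $H-\eta-2d$. Thus $U\leq\eta+2d$, which forces $|U-\eta\wedge\zeta|\leq\epsilon$.

For $\bullet=N\geq3$, let $T_*$ refer to the scenario $\eta_2=\eta_3=s$, and take $A=\{T^1_*(H)\leq s+\epsilon,\ T^3_*(H)\leq\epsilon\}$. On $\Omega_K\cap A$ every path follows $T_*$ until arm 2 has age $d$. This excludes the maximum point that uses arm 3. On $\Omega_K\setminus A$ we have $T^2_*(H)\leq\epsilon$, and the two arms exchange roles. This proves Eq.\eqref{FORCED}.

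\emph{Step 3: conclusion.} Subtract from the value the maximal payment of the background and the other arms. By Eq.\eqref{FORCED}, the upper limit of the remainder as $K\to\infty$ is at most
\[
\E I(U_0)+\E\Big(\E\Big[\int w(u)X_u\,\dd u\,\Big|\,\F^X_{s+\epsilon}\Big]\Big)^++\E\sup_{|u-v|\leq\epsilon}|I(u)-I(v)| .
\]
As $\epsilon\to0$ this tends to $\E I(U_0)+\E f^X_s(w)^+$. That amount is earned for every $K$ by choosing $U_1$ exactly when $f^X_s(w)>0$, so it is the limit. The term $\E I(U_0)$ is the same for $Y$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:GAUSS}]
The convex order implies the order of variances, so necessity follows from Lemma \ref{LEM:NEC}.

For sufficiency we check the hypothesis of Lemma \ref{LEM:INTERP} and let $\varepsilon\to0$. When $k_1=n$, the functions $Q^i_\bk$ depend only on $x_n,\dots,x_{L-1}$. The vectors $g$ of that lemma therefore vanish below the index $n$, and
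\begin{equation}\label{DG}
\langle D_ng,g\rangle=\Sigma^X_{n\delta}(w)-\Sigma^Y_{n\delta}(w),\qquad w=\sum_{k\geq n}g_k1_{[k\delta,(k+1)\delta)} .
\end{equation}
This settles $N\geq3$. For $N=2$ we have $g=\pm\nabla\Delta_\bk$. Convolutions preserve coordinatewise monotonicity, so $\nabla\Delta_\bk\geq0$ by Lemma \ref{LEM:BERRY}. Only weights $w\geq0$ are then needed.

For $\bullet=G$ it suffices, by Corollary \ref{COR:STOP}, to compare $S(X+Z)$ with $S(Y+Z)$. By dominated convergence we may restrict to stopping times in $\{0,\delta,\dots,L\delta\}$, and as before to finitely many scenarios. Insert the factor $\ee^{-\alpha u}$ in Eq.\eqref{STATE} and in $z_n$. The smoothed recursion now has the two options
\[
Q^1_n=x_n+z_n+P_n\E_nV_{n+1},\qquad Q^2_n=0,
\]
and the proof of Lemma \ref{LEM:INTERP} applies unchanged. We have $\nabla Q^1_{L-1}=e_{L-1}$ and
\[
\nabla Q^1_n=e_n+P_n\E_n\big[\pi_1\nabla Q^1_{n+1}\big],\qquad0\leq\pi_1\leq1 .
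\]
By induction, $g=\nabla Q^1_n$ satisfies $1=g_n\geq g_{n+1}\geq\dots\geq0$. Eq.\eqref{DG} holds with $w$ multiplied by $\ee^{-\alpha u}$, and this weight lies in $\mathcal W^G_{n\delta}$.
\end{proof}

We now draw some consequences. The first is the tradeoff announced in the introduction.

\begin{cor}\label{COR:LINEAR}
Let $\dd X_t=-\kappa_X(t)X_t\,\dd t+\sigma_X(t)\,\dd W_t$, with continuous coefficients, $\sigma_X>0$ and $X_0$ centered Gaussian or zero. Let $v_X(t)=\Var X_t$, and let $Y$ be of the same form. Then Eq.\eqref{TRADEOFF} holds. For $N\geq3$, $X\succeq_NY$ if and only if $\kappa_X=\kappa_Y$ and $v_X\geq v_Y$.
\end{cor}

\begin{proof}
We have $\Sigma_s(w)=(\int w\phi_s)^2$ with $\phi_s(t)=\sqrt{v(s)}\exp(-\int_s^t\kappa)$. From $v'=-2\kappa v+\sigma^2$ we get $\phi_s(t)^2=v(t)\exp(-\int_s^t\sigma^2/v)$ for $s>0$. The inequality for all $w\geq0$ says that $\phi^X_s\geq\phi^Y_s$. The inequality for all $w$ says that $\phi^Y_s=c_s\phi^X_s$ with $c_s\leq1$. The case $s=0$ follows by continuity.
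\end{proof}

For martingale arms all three orders reduce to $v_X\geq v_Y$. This is the situation behind the results on normal arms in \cite{GW,Yao,Yu,P}. In general the three orders differ.

\begin{exemp}[Ornstein--Uhlenbeck arms]
For stationary arms with constant $v$ and $\kappa>0$,
\[
\begin{array}{lcl}
X\succeq_GY&\iff&v_X\geq v_Y\ \text{ and }\ \sqrt{v_X}/(\alpha+\kappa_X)\geq\sqrt{v_Y}/(\alpha+\kappa_Y),\\[2pt]
X\succeq_2Y&\iff&v_X\geq v_Y\ \text{ and }\ \kappa_X\leq\kappa_Y,\\[2pt]
X\succeq_3Y&\iff&v_X\geq v_Y\ \text{ and }\ \kappa_X=\kappa_Y.
\end{array}
\]
For the first line one compares the two numbers $\sqrt v\int_0^r\ee^{-(\alpha+\kappa)u}\dd u$. Their ratio is monotone in $r$, so only $r\to0$ and $r\to\infty$ matter.
\end{exemp}

\begin{exemp}[Fractional arms]
For $b>0$ let $X^b_t=\sqrt b\int_0^t(1-v/t)^{(b-1)/2}\,\dd W_v$, with $W$ observed. This is the Riemann--Liouville process of Hurst index $b/2$, rescaled to have the marginal laws of $W$. For $s\leq t\leq t'$, the forecasts of $X^b_t$ and $X^b_{t'}$ at age $s$ have covariance
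\[
\int_0^sb\,y(v)^{b-1}\,\dd v=\E\bigg[\frac{1_{\{\chi>y(s)\}}}{|y'(y^{-1}(\chi))|}\bigg],
\]
where $y(v)=\sqrt{(1-v/t)(1-v/t')}$ and $\PP(\chi\leq r)=r^b$ on $[0,1]$. Since $y$ is concave and decreasing, the expression in brackets is non-decreasing in $\chi$. The covariance therefore increases with $b$, and $X^b\succeq_2X^{b'}$ for $b\geq b'$. At equal risk, the rougher arm is worth less.
\end{exemp}

The theorem also gives a bound when the criterion fails.

\begin{cor}
Let $X$ and $Y$ be Gaussian arms and $c\geq0$. Suppose that $\Sigma^Y_s(w)\leq\Sigma^X_s(w)+c^2(\int w)^2$ for all $s$ and all $w\in\mathcal W^2_s$. Then, in every two-armed problem,
\[
V_a(Y+Z,R)\leq V_a(X+Z,R)+\frac c{\sqrt{2\pi}}\int_0^\infty a(t)\,\dd t ,
\]
and the constant is sharp.
\end{cor}

\begin{proof}
Let $\xi$ be an independent standard normal variable, revealed at age $0$. By Theorem \ref{THM:GAUSS}, $X+c\xi\succeq_2Y$. The term $c\xi$ adds at most $c\,\E\xi^+\int a$ to any payoff. Equality holds for $X=Z=R=0$ and $Y=c\xi$.
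\end{proof}

\section{Risk and volatility for diffusive arms}\label{SEC4}

In this section $X$ solves
\[
\dd X_t=\mu_X(t,X_t)\,\dd t+\sigma_X(t,X_t)\,\dd W_t,\qquad\E X_0^2<\infty,
\]
and $Y$ solves an equation of the same form. The coefficients are smooth, with $\sigma>0$. They have at most linear growth in $x$, locally uniformly in $t$. A \emph{reward function} $h(t,x)$ is continuous, non-decreasing in $x$, and has the same growth. We write $h(X)$ for the arm $h(t,X_t)$ with the filtration of $X$.

For $t>0$, $X_t$ has a smooth positive density $p_X(t,\cdot)$, with distribution function $F^X_t$. The \emph{rank} $U^X_t=F^X_t(X_t)$ is uniform on $(0,1)$. By It\^o's formula its volatility at level $q$ is
\[
\nu_X(t,q)=\sigma_X(t,x)\,p_X(t,x),\qquad q=F^X_t(x).
\]
This \emph{rank volatility} does not change under increasing changes of variable. It can therefore be varied independently of the marginal laws.

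\begin{thm}[Diffusive arms]\label{THM:DIFF}
\begin{itemize}
\item[i)] Let $h$ and $\tilde h$ be reward functions. If $h(t,X_t)\geq_{icx}\tilde h(t,Y_t)$ for all $t$, and $\nu_X\leq\nu_Y$, then $h(X)\succeq_2\tilde h(Y)$.
\item[ii)] Suppose that $X_t$ and $Y_t$ have the same law for every $t$. Then the following are equivalent:
\[
\text{(a) }\sigma_X\leq\sigma_Y;\qquad\text{(b) }h(X)\succeq_2h(Y)\text{ for every }h;\qquad\text{(c) }X\succeq_GY .
\]
For $N\geq3$, $X\succeq_NY$ holds only if the two processes have the same law.
\end{itemize}
\end{thm}

The proof rests on the following properties of the rank.

\begin{lem}\label{LEM:RANK}
Let $0<s<t$. The transition kernels from $U^X_s$ to $U^X_t$ and from $U^X_t$ to $U^X_s$ both preserve non-decreasing functions. If $\nu_X\leq\nu_Y$, then
\begin{equation}\label{CONC}
\E\,\phi(U^X_s)\chi(U^X_t)\geq\E\,\phi(U^Y_s)\chi(U^Y_t)
\end{equation}
for all non-decreasing $\phi$ and $\chi$, with $\phi$ bounded and $\chi$ integrable.
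\end{lem}

\begin{proof}
Let $P$ be the transition kernel of $X$ from $s$ to $t$. Take $x<x'$ and an interval $J$ to the left of an interval $J'$. Exchanging two independent paths from $x$ and $x'$ at their first meeting gives the inequality of Karlin and McGregor \cite{KM},
\[
P(x,J)P(x',J')\geq P(x,J')P(x',J).
\]
For complementary half-lines $J,J'$ this is forward monotonicity. Now fix $q_0$ and integrate the inequality over $F^X_s(x)\leq q_0<F^X_s(x')$. We find that $\PP(U^X_s>q_0\mid X_t\in J)$ increases as $J$ moves to the right. This is backward monotonicity. It also says that
\[
G_X(t,q)=\PP(U^X_s>q_0,\ U^X_t>q)
\]
is concave in $q$.

Apply It\^o's formula to test functions with compactly supported derivative. Both $F^X_t(x)$ and $\PP(U^X_s>q_0,X_t>x)=G_X(t,F^X_t(x))$ solve
\[
\partial_tu=\tfrac12\partial_x(\sigma_X^2\partial_xu)-\mu_X\partial_xu,\qquad t>s,
\]
in the sense of distributions, so they are smooth. The chain rule then yields $\partial_tG_X=\frac12\nu_X^2\partial_{qq}G_X$, and likewise for $Y$. Consequently
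\[
\big(\partial_t-\tfrac12\nu_Y^2\partial_{qq}\big)(G_X-G_Y)=\tfrac12(\nu_X^2-\nu_Y^2)\,\partial_{qq}G_X\geq0 .
\]
The difference $G_X-G_Y$ is continuous on $[s,\infty)\times[0,1]$. It vanishes for $t=s$, for $q=0$ and for $q=1$. The weak maximum principle, which needs no bound on $\nu_Y$, gives $G_X\geq G_Y$. This is Eq.\eqref{CONC} for indicators of half-lines. The general case follows by linearity and approximation, since the marginal laws agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:DIFF}]
\emph{Part i).} We work in the sampled problem with $\varepsilon=0$ and with the first block given to arm 1. The contribution of $X$ or $Y$ to that block is $O(\delta)$, and we drop it. For $n\geq1$ the state is the rank $U_n$ at age $n\delta$. Let $P_n$ and $\tilde P_n$ be its kernels for $X$ and for $Y$. By continuity in $L^1$ we may use the rewards
\[
\rho_n(q)=\delta\,h\big(n\delta,(F^X_{n\delta})^{-1}(q)\big),\qquad\tilde\rho_n(q)=\delta\,\tilde h\big(n\delta,(F^Y_{n\delta})^{-1}(q)\big).
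\]
We first replace the kernels one at a time, as is done for supermodular functions in \cite{BR,HP}. We then replace the rewards.

Let problem $m$ have the rewards $\tilde\rho_n$ and the kernels $P_1,\dots,P_{m-1},\tilde P_m,\tilde P_{m+1},\dots$. In each of these problems every $U_n$ is uniform. Set $a_l=0$ and $\Delta_\bk=0$ for $l\geq L$. In problem $m$ it is optimal to engage arm 1 exactly when $\Delta_\bk\geq0$. Let $J_n$ be the count of arm 2 at the moment when arm 1 passes from count $n$ to count $n+1$:
\[
J_0=0,\qquad J_n=\min\{j\geq J_{n-1}:\Delta_{n,j}(U_n)\geq0\}.
\]
By Lemma \ref{LEM:BERRY}, in each scenario $J_n$ is a non-increasing function of $(U_1,\dots,U_n)$.

In problem $m+1$, follow this same policy until arm 1 reaches count $m+1$, and play optimally afterwards. The rewards collected up to then have the same law in both problems, and the functions $V_{m+1,j}$ are the same. The value of problem $m+1$ thus exceeds that of problem $m$ by at least
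\[
\Lambda=\E\big[(P_m-\tilde P_m)V_{m+1,J_m}(U_m)\big].
\]
Write
\[
V_{m+1,J_m}=V_{m+1,0}-\sum_{j\geq0}1_{\{J_m>j\}}\big(V_{m+1,j}-V_{m+1,j+1}\big).
\]
The term $V_{m+1,0}$ contributes nothing to $\Lambda$, because both kernels preserve the uniform law. The event $\{J_m>j\}$ is determined by $U_1,\dots,U_m$ and by what is known of the scenario at count $(m,j)$. In the expectation we may therefore replace the parenthesis by
\[
V_{m+1,j}-\E_{m+1,j}V_{m+1,j+1}=a_{m+1+j}\,r^2_j+\Delta^+_{m+1,j}.
\]
The first term on the right does not depend on the state. Hence
\[
\Lambda=\sum_j\E\big[-1_{\{J_m>j\}}\,(P_m-\tilde P_m)\Delta^+_{m+1,j}(U_m)\big].
\]
Fix a scenario. The function $\chi=\Delta^+_{m+1,j}$ is non-decreasing. So is $\phi(q)=-\PP(J_m>j\mid U_m=q)$, since the reversed chain $U_m,\dots,U_1$ has monotone kernels. Eq.\eqref{CONC} gives $\Lambda\geq0$.

After finitely many steps all the kernels are those of $X$. Keep the optimal policy for this last problem, and replace $\tilde\rho_n$ by $\rho_n$. The payoff changes by
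\[
\sum_n\int_0^1\phi_n(q)\big(\rho_n(q)-\tilde\rho_n(q)\big)\dd q,\qquad\phi_n(q)=\E[a_{n+J_n}\mid U_n=q].
\]
Each $\phi_n$ is non-negative and non-decreasing, for the same reason as above. The hypothesis $\geq_{icx}$ says that $\int_q^1(\rho_n-\tilde\rho_n)\geq0$ for all $q$. The change is therefore non-negative, and Lemma \ref{LEM:SAMPLE} proves i).

\emph{Part ii).} Let $p$ be the common density. Now (a) is the same as $\nu_X\leq\nu_Y$, so (a) implies (b). By Corollary \ref{COR:STOP}, (b) implies (c).

Assume (c), and fix $s>0$ and $k\in\R$. Let $w_r(u)=\ee^{-\alpha(u-s)}1_{[s,s+r]}(u)$. Apply Lemma \ref{LEM:NEC} to $\epsilon^{-1}w_\epsilon+cw_r$ with $c\geq0$, and let $\epsilon\to0$:
\[
\E\big(X_s+cf^X_s(w_r)-k\big)^+\geq\E\big(Y_s+cf^Y_s(w_r)-k\big)^+ .
\]
There is equality at $c=0$. Differentiating there gives
\[
\int_s^{s+r}\ee^{-\alpha(u-s)}\big(\E[X_u;X_s>k]-\E[Y_u;Y_s>k]\big)\dd u\geq0 .
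\]
The integrand vanishes at $u=s$. Dividing by $r^2$ and letting $r\to0$, we obtain
\begin{equation}\label{DRIFT}
\int_k^\infty(\mu_X-\mu_Y)(s,x)\,p(s,x)\,\dd x\geq0 .
\end{equation}
Next let $\phi$ be smooth and vanish near $-\infty$, with $\phi''$ compactly supported. By It\^o's formula,
\[
\frac{\dd}{\dd s}\E\phi(X_s)=\int\phi''(k)\Big(\int_k^\infty\mu_Xp\,\dd x+\tfrac12\sigma_X^2(s,k)p(s,k)\Big)\dd k ,
\]
and the left side is the same for $Y$. The integral in Eq.\eqref{DRIFT} therefore equals $\frac12(\sigma_Y^2-\sigma_X^2)(s,k)\,p(s,k)$, which proves (a).

If $X\succeq_NY$ with $N\geq3$, we may also take $c<0$. Then Eq.\eqref{DRIFT} is an equality for all $s$ and $k$, so $\mu_X=\mu_Y$ and $\sigma_X=\sigma_Y$.
\end{proof}

\begin{exemp}[The same spread, produced by drift or by noise]
Let $X$ be the DMPS of Eq.\eqref{DMPS}, with drift $\mu$ and density $p$, and put $A=\sqrt{2\Gamma}/\sigma$. As in Dupire's construction \cite{D}, the driftless diffusion $Y$ with $Y_0=0$ and
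\[
\sigma_Y^2(t,x)=\sigma^2+\frac2{p(t,x)}\int_x^\infty\mu p\,\dd y=\sigma^2\Big(1+4\Gamma t\int_0^1\frac{\cosh(Axz)}{\cosh(Ax)}\,\ee^{\Gamma t(1-z^2)}\dd z\Big)
\]
has the same marginal laws, because $p$ solves its Fokker--Planck equation. No criterion based on the marginal laws distinguishes the two arms. Yet $\sigma_Y\geq\sigma$, so $h(X)\succeq_2h(Y)$ for every reward function $h$.
\end{exemp}

\section{The exact tradeoff for dynamic mean-preserving spreads}\label{SEC5}

We return to the arms of \cite{HR}. For $\Gamma>0$ they are not Gaussian, and different parameters give different marginal laws. They can nevertheless be ranked exactly.

\begin{thm}\label{THM:DMPS}
Let $\sigma,\sigma'>0$ and $\Gamma,\Gamma'\geq0$. Then
\[
\begin{array}{lcll}
X^{\sigma,\Gamma}\succeq_2X^{\sigma',\Gamma'}&\iff&\sigma\geq\sigma'\ \text{ and }\ \sigma\Gamma\geq\sigma'\Gamma',&\\[3pt]
X^{\sigma,\Gamma}\succeq_NX^{\sigma',\Gamma'}&\iff&\sigma\geq\sigma'\ \text{ and }\ \Gamma=\Gamma'&\quad(N\geq3).
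\end{array}
\]
\end{thm}

\begin{proof}
Put $\theta=\sigma\sqrt{2\Gamma}$, and let $m_t$ be the drift in Eq.\eqref{DMPS}. By It\^o's formula,
\begin{equation}\label{PAIR}
\dd X_t=m_t\,\dd t+\sigma\,\dd W_t,\qquad\dd m_t=\varsigma(m_t)\,\dd W_t,\qquad\varsigma(m)=\frac{\theta^2-m^2}\sigma=2\sigma\Gamma-\frac{m^2}\sigma .
\end{equation}
Primes refer to the second arm throughout.

\emph{Necessity.} Let $w$ have compact support in $(0,\infty)$. For small $s$ we have $f_s(w)=X_s\int w+m_s\int(u-s)w(u)\,\dd u$, so
\[
\lim_{s\to0}\frac{\Sigma_s(w)}s=\Big(\int\sigma(1+2\Gamma u)\,w(u)\,\dd u\Big)^2 .
\]
By Lemma \ref{LEM:NEC}, the order $\succeq_2$ forces $\sigma(1+2\Gamma u)\geq\sigma'(1+2\Gamma'u)$ for all $u>0$. For $N\geq3$ these two functions must also be proportional. These are the stated conditions.

\emph{Sufficiency for $N\geq3$.} We have $X^{\sigma,\Gamma}=\sigma X^{1,\Gamma}$, so the value is a convex function of $\sigma\geq0$. It is minimal at $\sigma=0$, since a policy that ignores the centered process $X^{1,\Gamma}$ earns the same for every $\sigma$. It is therefore non-decreasing.

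\emph{Sufficiency for $N=2$.} If $\Gamma=0$ then $\Gamma'=0$, and the previous argument applies. Let $\Gamma>0$. The hypotheses give $\theta\geq\theta'$, and $\varsigma\geq\varsigma'\geq0$ on $[-\theta',\theta']$. Regard Eq.\eqref{PAIR} as a diffusion on the strip $\R\times[-\theta,\theta]$, started at an arbitrary point $(x,m)$, and let $P_t$ be its semigroup. Two solutions driven by the same $W$ keep their order in $m$, and hence in $x$. So $P_t$ preserves functions that are non-decreasing in both variables. The change of measure used in \cite{HR} gives
\begin{equation}\label{SEMI}
P_t\phi(x,m)=\ee^{-\Gamma t}\,\E\big[\ell\,\phi(x+\sigma W_t,\ell^*/\ell)\big],
\end{equation}
where $\ell=\cosh\xi+(m/\theta)\sinh\xi$, $\ell^*=\theta\sinh\xi+m\cosh\xi$ and $\xi=\sqrt{2\Gamma}\,W_t$.

Let $\mathcal K$ be the class of smooth functions on the strip whose derivatives of positive order are bounded, and for which $\phi_{xx},\phi_{xm},\phi_{mm}\geq0$. We claim that $P_t\mathcal K\subset\mathcal K$. Smoothness and the bounds follow by differentiating Eq.\eqref{SEMI}, using $\ell\geq\ee^{-|\xi|}$ and $\E\sinh\xi=0$. The function $\partial_xP_t\phi=P_t\phi_x$ is non-decreasing in both variables, which gives two of the three signs. Finally, $\ell$ and $\ell^*$ are affine in $m$, and the perspective $(\ell,\ell^*)\mapsto\ell\,\phi(y,\ell^*/\ell)$ of a convex function is convex. So $P_t\phi$ is convex in $m$.

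Let $\phi\in\mathcal K$ and $u(t,\cdot)=P_{\delta-t}\phi$. Along the primed diffusion, which stays in the narrower strip, $u$ has the drift
\[
-\tfrac12\Big[(\sigma^2-\sigma'^2)\,u_{xx}+2(\theta^2-\theta'^2)\,u_{xm}+(\varsigma^2-\varsigma'^2)\,u_{mm}\Big]\leq0 .
\]
Hence
\begin{equation}\label{STEP}
P'_\delta\phi\leq P_\delta\phi\quad\text{on }\R\times[-\theta',\theta'],\qquad\phi\in\mathcal K .
\end{equation}

Now solve Eq.\eqref{DP} with $\varepsilon>0$, the kernel $P_\delta$ and the rewards $\rho_n=\delta x$. These rewards differ from the sampled ones by $O(\delta^2)$ at each stage. We have
\[
\nabla^2V_\bk=\pi_1\nabla^2Q^1_\bk+\pi_2\nabla^2Q^2_\bk+\frac{\pi_1\pi_2}\varepsilon\,\nabla\Delta_\bk(\nabla\Delta_\bk)^{\!\top},
\]
and $\nabla\Delta_\bk\geq0$ by Lemma \ref{LEM:BERRY}. Backward induction shows that every $V_\bk$ lies in $\mathcal K$. A second backward induction, using Eq.\eqref{STEP}, gives $V'_\bk\leq V_\bk$ on the narrower strip. Evaluate at $(0,0)$, then let $\varepsilon\to0$ and $\delta\to0$.
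\end{proof}

We end with three remarks. First, take $\sigma=\sigma'$ and $\Gamma>\Gamma'=0$ in Theorem \ref{THM:DMPS}. Adding a spread to a Brownian arm with linear reward never lowers the value against one competitor. Under exponential discounting it never does so against any number of competitors. With two competitors and a finite horizon, there are problems in which it strictly does. The reason is Lemma \ref{LEM:BERRY}. With two arms, good news about an arm can only lead the gambler to use it more. With three, the news may also change her choice between the other two, and hence the ages at which the first arm is used.

Second, the sufficient conditions for $\succeq_2$ in Theorems \ref{THM:GAUSS} and \ref{THM:DMPS} also give $h(X)\succeq_2h(Y)$ for smooth, non-decreasing, convex $h$ with bounded derivatives. In Theorem \ref{THM:DMPS}, the reward $\delta h(x)$ belongs to $\mathcal K$. In Theorem \ref{THM:GAUSS}, one takes $x_k=\E[X_{k\delta}\mid\F^X_{n\delta}]$ and $\rho_n=\delta h(x_n)$. The extra term $\mathcal A_n\rho_n=\frac\delta2h''D_n(n,n)$ is non-negative.

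Third, some questions remain open. For general diffusions with different marginal laws, Theorem \ref{THM:DIFF} and Lemma \ref{LEM:NEC} give a sufficient and a necessary condition which do not coincide. For the DMPS we have determined every order $\succeq_N$, but only a sufficient condition for $\succeq_G$. Finally, our theorems compare values. Under exponential discounting they also order the initial Gittins' indices, and so tell which of the two arms to engage first. For other discount functions that is a separate question.

\end{document}
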